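# Mendelian randomization when the rule that selected the instruments is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic instruments are often chosen with the same data that estimate their effects on the exposure, and the resulting winner's curse biases Mendelian randomization (MR). Existing remedies need a third sample, control over the selection, or knowledge of the selection rule. We ask whether the causal effect can be recovered from the $p$ reported variants alone when the rule is unknown. Suppose the effects on the exposure and the pleiotropic effects are drawn independently from two unknown distributions. We show that a nonzero causal effect is identified if and only if the first distribution is not normal. For normal pleiotropy, we construct an estimator that attains the semiparametric efficiency bound with no condition on the selection function. For arbitrary pleiotropy, we give a closed-form, $\sqrt p$-consistent estimator with bounded influence. Not knowing the rule has a cost: strong instruments lose most of their advantage, and the minimax rate is $p^{-1/4}$ when the effect may be close to zero. The analysis also offers an explanation for the observation of Zhao, Wang, Hemani, Bowden and Small that MR-Egger regression is little affected by selection.

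## 1. Introduction

Mendelian randomization estimates the effect of an exposure on an outcome by using genetic variants (SNPs) as instruments. In the two-sample design, one genome-wide association study (GWAS) measures the association of each SNP with the exposure, and a second measures its association with the outcome. Usually only the SNPs that look promising in the first study are carried forward. Their estimated effects are then too large, and the causal estimate is pulled towards zero.

Zhao et al. [20] showed that this bias is substantial even at genome-wide significance, and they recommended selecting the SNPs in a third, independent sample. Later methods dispense with that sample by modelling the selection or redoing it. However, an analyst may inherit only a list of SNPs, produced by a multi-stage study or by criteria that were never fully recorded. This paper asks what can be learned from such a list.

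### 1.1 Two-sample MR with selected summary data

We take the standard errors to be the same for all SNPs, as they nearly are for standardized genotypes. Section 3.3 relaxes this. All effects are measured in units of the exposure standard error, which leaves the causal effect $\beta_0$ unchanged. Write $x_j=\hat\gamma_j$ and $y_j=\hat\Gamma_j$ for the SNP-exposure and SNP-outcome estimates.

**Assumption 1.** The candidate SNPs are i.i.d. For each of them, $\gamma_j\sim G$ and $\alpha_j\sim F$ are independent, and $G$ is not a point mass. Given $(\gamma_j,\alpha_j)$,
$$
x_j\sim \mathrm N(\gamma_j,1),\qquad y_j\sim \mathrm N(\beta_0\gamma_j+\alpha_j,\sigma_Y^2)
$$
independently, where $\sigma_Y>0$ is known.

**Assumption 2 (Selection on the exposure study).** Given all the exposure statistics, the set of reported SNPs is independent of all the $\gamma_j$ and $y_j$.

We observe only the reported pairs, relabelled $(x_j,y_j)$, $j=1,\dots,p$. Assumption 2 allows fixed thresholds, top-ranked lists, false discovery rate procedures, and choices made by hand after seeing the exposure statistics. By sufficiency, it also allows selection in a discovery stage that is later pooled into $x_j$. For statements about identification and efficiency we use the following special case.

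**Assumption 3 (Selection function).** Each SNP is reported independently with probability $s(x_j)$, where $s:\mathbb R\to[0,1]$ is an unknown measurable function that is not almost everywhere zero.

Under Assumption 3 the reported pairs are i.i.d., and we call their law $P$. Following [20], we consider three models for pleiotropy.

**Model 1 (No pleiotropy).** $\alpha_j=0$.

**Model 2 (Systematic pleiotropy).** $F=\mathrm N(0,\tau_0^2)$ with $\tau_0\ge 0$ unknown.

**Model 3 (Arbitrary pleiotropy).** $F$ is any distribution.

Model 3 includes contaminated normal distributions and distributions without moments. The effect-size distribution $G$ is unknown in all three models.

### 1.2 A motivating example

In Section 7.2 of [20], body mass index serves as both exposure and outcome, so $\beta_0=1$. When the exposure sample is also used for selection, their Table 6 reports the following estimates and standard errors. IVW is the inverse-variance weighted estimator, and RAPS is their robust adjusted profile score.

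| Threshold | $p$ | IVW | RAPS | MR-Egger |
|---|---|---|---|---|
| $10^{-8}$ | 168 | 0.823 (0.017) | 0.831 (0.018) | 1.018 (0.046) |
| $10^{-6}$ | 305 | 0.761 (0.015) | 0.763 (0.016) | 1.006 (0.041) |
| $10^{-2}$ | 1289 | 0.592 (0.010) | 0.541 (0.012) | 0.749 (0.025) |

MR-Egger [4] makes no use of the threshold, yet it is accurate in the first two rows. The authors remark on its insensitivity without explaining it. The third row shows that the protection is incomplete. This suggests our question: is there an estimator that is told nothing about the selection rule and is consistent whatever the rule was?

### 1.3 Earlier work and organization of the paper

Conditional likelihood methods correct the winner's curse when the threshold is known [10, 21]. The rerandomized estimator of Ma, Wang and Wu [13] and its extensions [12, 18] have the analyst run a randomized selection on the full GWAS.

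The closest result for an unknown rule is due to Andrews and Kasy [1]. They identify a publication probability nonparametrically from replication studies that have the same true effects as the originals. In our notation, this is Model 1 with $\beta_0=1$ known. Their second strategy uses variation in the standard errors, which is absent under Assumption 1. Pairwise likelihoods also eliminate unknown selection on a response, when the covariates are observed without error [6, 11].

Without selection, Reiersøl [14] showed that a nonnormal regressor identifies an errors-in-variables slope when the error variances are unknown. Bickel and Ritov [2] studied efficient estimation of that slope.

Here $\beta_0$, $G$, $F$ and the selection rule are all unknown. Our results are as follows.

1. A nonzero $\beta_0$ is identified in Models 2 and 3 exactly when $G$ is not normal. It is always identified in Model 1 (Section 2).
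2. In Models 1 and 2, an identified nonzero $\beta_0$ can be estimated at rate $p^{-1/2}$ for every selection function. The estimator is efficient whenever $G$ is not purely atomic (Section 3).
3. In Model 3, $\beta_0$ solves a linear estimating equation with bounded influence. This gives inference under any rule in Assumption 2 whose reported statistics fill out some interval (Section 4).
4. The minimax rate is $p^{-1/4}$ when $\beta_0$ may be near zero, compared with $p^{-1/2}$ for a known rule (Section 5).

Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Statistical model for the reported SNPs

### 2.1 A relation between spread and slope

Selection on the data does not change a posterior distribution [7, 8]. Thus, under Assumption 2 and conditionally on the reported $x_j$, the $y_j$ are independent and have the same conditional laws as without selection.

Define
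$$
M(z)=\int e^{z\gamma-\gamma^2/2}\,dG(\gamma),\qquad K=\log M .
$$
The function $M$ is entire. As in Tweedie's formula [8], the cumulants of $\gamma$ given $x$ are the derivatives $K'(x),K''(x),\dots$. In particular $K''>0$, and $K'''\equiv0$ if and only if $G$ is normal.

If $\alpha$ has finite variance, then
$$
\mathbb E(y\mid x)=\beta_0K'(x)+\mathbb E\alpha,\qquad
\mathrm{Var}(y\mid x)=\beta_0^2K''(x)+\sigma_Y^2+\mathrm{Var}(\alpha).
$$
Eliminating $K$ gives
$$
\mathrm{Var}(y\mid x)=\beta_0\,\frac{d}{dx}\mathbb E(y\mid x)+\text{constant}. \tag{2.1}
$$
So $\beta_0$ is the coefficient that links the local spread of the scatter plot to its local slope. Neither quantity is affected by selection.

When moments are not available, we use the conditional characteristic function
$$
\Phi(x,t)=\mathbb E(e^{ity}\mid x)=\chi(t)\,\frac{M(x+i\beta_0t)}{M(x)},\qquad
\chi(t)=e^{-\sigma_Y^2t^2/2}\,\mathbb E e^{it\alpha}. \tag{2.2}
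$$

### 2.2 Identification

We call a quantity *identified* if it has the same value at all parameters $(\beta,G,F,s)$ of the model that produce the law $P$.

**Theorem 2.1.** *Suppose Assumptions 1 and 3 hold.*

1. *In Model 1, $\beta_0$ is identified.*
2. *In Models 2 and 3, $\beta_0$ is identified if and only if $\beta_0=0$ or $G$ is not normal. If $G$ is normal with variance $g^2$, every value strictly between $\beta_0g^2/(1+g^2)$ and $\beta_0$ is compatible with $P$.*
3. *If $\beta_0\ne0$ is identified and $F$ is restricted to have mean zero, then $G$ and $F$ are identified, and $s$ is identified up to a constant factor.*

Normal effect sizes are therefore the only obstruction. For example, any $G$ that gives positive probability to null SNPs identifies $\beta_0$.

The theorem can also be read in the setting of [1], with $x$ an original study and $y$ its replication. It says that publication bias, a proportional decline in true effects, and heterogeneity between studies can be separated without a parametric model for the bias or the heterogeneity.

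Analysts sometimes also discard SNPs because of their association with the outcome. Part of the conclusion survives this second selection.

**Theorem 2.2.** *Under Assumption 1, suppose SNPs are reported independently with probability $s_1(x)s_2(y)$, where both factors are unknown and the overall probability is positive. If $G$ is not normal, then $\beta_0$ is identified in Model 1, and $\beta_0/(\sigma_Y^2+\tau_0^2)$ is identified in Model 2.*

### 2.3 Example (continued)

The MR-Egger estimator $\hat\beta_{\mathrm E}$ is the least squares slope of $y$ on $x$, fitted with an intercept. It is customary to recode alleles so that all $x_j$ are positive. If $G$ and $F$ are symmetric, this does not change the law of $y$ given $x$.

**Theorem 2.3.** *Suppose Assumptions 1 and 2 hold and $\mathbb E|\alpha|<\infty$. Then*
$$
\mathbb E(\hat\beta_{\mathrm E}\mid x_1,\dots,x_p)=\beta_0\int K''\,d\nu
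$$
*for a probability measure $\nu$ on $[\min_j x_j,\max_j x_j]$ that depends only on the $x_j$. Moreover:*

1. *If $G$ has a density $g$ on a right half-line and, for some $c\ge0$, $g(x+u)/g(x)\to e^{-cu}$ for every $u$ as $x\to\infty$, then $K'(x)-x\to-c$ and $K''(x)\to1$.*
2. *There is no $G$ for which $K''=1$ on an interval.*

The tail condition holds for Laplace and Student distributions. For such effect sizes, the winner's curse among highly significant SNPs is nearly a constant shift, which the Egger intercept absorbs. At a lenient threshold, $\nu$ reaches the centre of the distribution, where the posterior variance $K''$ can be well below one. This is consistent with the pattern in Section 1.2.

## 3. No or systematic pleiotropy: An efficient estimator

### 3.1 Weighting to independence

Let $v=\sigma_Y^2+\tau^2$. The parameter is $\theta=\beta$ in Model 1 and $\theta=(\beta,v)$ in Model 2. The statistic
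$$
w=w_\theta=x+\beta y/v
$$
is sufficient for $\gamma$ and is the basis of conditional score methods [15, 19]. The density of a reported pair is proportional to
$$
s(x)\exp\Big\{-\frac{x^2}{2}-\frac{y^2}{2v}+B(w)\Big\},\qquad
B(w)=\log\int e^{w\gamma-(1+\beta^2/v)\gamma^2/2}\,dG(\gamma). \tag{3.1}
$$
Here $B'(w)=\mathbb E(\gamma\mid x,y)$ and $B''(w)=\mathrm{Var}(\gamma\mid x,y)>0$. The function $B''$ is constant if and only if $G$ is normal.

When $\beta\ne0$, we can use $(x,w)$ as coordinates. The only factor of (3.1) that involves both is $e^{-y^2/(2v)}$. Consequently, $x$ and $w$ are independent after weighting by
$$
q_\theta(x,y)=\exp\{y^2/(2v)-x^4-w_\theta^4\}.
$$
The quartic terms serve only to keep the weight bounded. A similar reweighting is used in semiparametric odds ratio models [16]. In our problem one of the two variables also depends on the parameter.

Let $\mathbb E_\theta$ and $\mathrm{Cov}_\theta$ refer to the probability measure proportional to $q_\theta\,dP$. Define the element of $\ell^2$
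$$
\Psi(\theta)=\bigg(\frac{\mathrm{Cov}_\theta(x^a,w_\theta^l)}{\sqrt{a!\,l!}}\bigg)_{a,l\ge1}.
$$
Then $\Psi(\theta_0)=0$ for every $s$ and $G$. Let $\hat\Psi$ be the same expression computed from the empirical distribution. Its influence function at $\theta_0$ is
$$
h=\frac{q_{\theta_0}}{\mathbb E_P\,q_{\theta_0}}
\bigg(\frac{(x^a-\mathbb E_{\theta_0}x^a)(w^l-\mathbb E_{\theta_0}w^l)}{\sqrt{a!\,l!}}\bigg)_{a,l\ge1}. \tag{3.2}
$$

We combine these equations by regularized moment weighting, as in Carrasco and Florens [5]. Let $\Theta$ be a compact subset of $\{\beta\ne0,\ v>0\}$, and let $\tilde\theta$ minimize $\|\hat\Psi\|$ over $\Theta$. Let $\hat h_j$ be the sample version of (3.2) at $\tilde\theta$, evaluated at SNP $j$. Put
$$
\hat J=\nabla\hat\Psi(\tilde\theta),\qquad
\hat\Omega=\frac1p\sum_{j=1}^p\hat h_j\otimes\hat h_j,\qquad
\lambda=p^{-1/5}.
$$
Our estimator is
$$
\hat\theta=\tilde\theta-\hat{\mathcal I}^{-1}\hat J^{T}(\hat\Omega+\lambda)^{-1}\hat\Psi(\tilde\theta),\qquad
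\hat{\mathcal I}=\hat J^{T}(\hat\Omega+\lambda)^{-1}\hat J .
$$

### 3.2 Asymptotic normality and efficiency

Call a function *additive* if it has the form $a(x)+b(w_{\theta_0})$ with $a$ and $b$ measurable. The additive functions in $L^2(P)$ form a closed subspace $\mathcal A$, as shown in Appendix A.4. Let $S$ be the score for $\theta$ with $s$ and $G$ held fixed. Let $\tilde S$ be its projection on $\mathcal A^\perp$, and let $\mathcal I=\mathbb E_P\tilde S\tilde S^T$.

**Theorem 3.1.** *Suppose Assumptions 1 and 3 hold, $\gamma$ has a finite second moment among reported SNPs, and $\theta_0$ is interior to $\Theta$. Assume either Model 1, or Model 2 with $\tau_0>0$ and $G$ not normal. Then $\mathcal I$ is nonsingular, $\hat{\mathcal I}\overset{p}{\to}\mathcal I$, and*
$$
\sqrt p\,(\hat\theta-\theta_0)=\mathcal I^{-1}\frac1{\sqrt p}\sum_{j=1}^p\tilde S(x_j,y_j)+o_p(1)\overset{d}{\to}\mathrm N(0,\mathcal I^{-1}).
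$$
*If $G$ is not purely atomic, $\tilde S$ is the efficient score in the model with $s$ and $G$ unknown, so $\hat\theta$ is regular and semiparametrically efficient.*

The selection function need not be smooth, symmetric, monotone, or bounded below on any interval. Neither $s$ nor $G$ has to be estimated.

### 3.3 Unequal standard errors

Suppose the standard errors $\sigma_j=(\sigma_{Xj},\sigma_{Yj})$ are observed and lie in a compact subset of $(0,\infty)^2$. Let $(\gamma_j,\sigma_j)$ be i.i.d. with an arbitrary joint law, and let $s$ act on the exposure $z$-score. Set
$$
x=\hat\gamma/\sigma_X,\qquad y=\hat\Gamma/\sigma_X,\qquad v=(\sigma_Y^2+\tau^2)/\sigma_X^2,
$$
and take $\theta=(\beta,\tau^2)$ in Model 2.

The weight $q_\theta$ now makes $x$ independent of $(w,\sigma)$. Replace $w^l$ by the monomials in $(w,\sigma_X,\sigma_Y)$, with $l$ a nonzero multi-index, and let the additive functions be $a(x)+b(w,\sigma)$. Theorem 3.1 then holds with its conditions on $G$ imposed on almost every conditional law of $\gamma$ given $\sigma$.

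## 4. Arbitrary pleiotropy: A closed-form estimator

### 4.1 A linear estimating equation

We now allow Model 3 and any selection rule in Assumption 2. All probabilities in this section are conditional on the reported $x_j$.

Fix a compact interval $I$ and a smooth function $u\not\equiv0$ supported in its interior. Fix also $T>0$ such that
$$
\operatorname{Re}\Phi(x,t)\ge1/2\quad\text{on } I\times[0,T]. \tag{4.1}
$$
By continuity, every sufficiently small $T$ will do. With the principal logarithm, define
$$
N=\int u'(x)\operatorname{Re}\log\Phi(x,T)\,dx,\qquad
D=\int_0^T\!\!\int u''(x)\operatorname{Im}\log\Phi(x,t)\,dx\,dt. \tag{4.2}
$$
The modulus of $\Phi$ measures spread and its argument measures location. The Cauchy–Riemann equations for $K$ give the following counterpart of (2.1), which needs no moments:
$$
N=\beta_0D. \tag{4.3}
$$

To estimate $\Phi$, we weight each SNP by the length of the stretch of $I$ that it represents, as in Gasser and Müller [9]. For $x_j\in I$, let $I_j$ be the set of points of $I$ closer to $x_j$ than to any other reported statistic in $I$, and let $d_j=|I_j|$. For $x_j\notin I$, let $I_j$ be empty and $d_j=0$.

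**Assumption 4 (The reported statistics fill out $I$).** Some $x_j$ lies in $I$ and, for a constant $C_0$, $\max_jd_j\le C_0(\log p)/p$ and $\sum_jd_j^2\le C_0/p$.

Under Assumption 3, this holds with probability tending to one whenever $s$ is bounded away from zero on $I$. Indeed, the sample then contains a uniform sample on $I$ of size proportional to $p$, and additional points only shorten the spacings.

With $\eta=p^{-1/3}$, put
$$
\check\Phi(x,t)=\frac1{2\eta}\sum_j\big|I_j\cap[x-\eta,x+\eta]\big|\,e^{ity_j}.
$$
Let $\hat\Phi$ be $\check\Phi$ with its real part raised to $1/4$ wherever it is smaller. Substituting $\hat\Phi$ in (4.2) gives $\hat N$ and $\hat D$, and the estimator is
$$
\hat\beta=\hat N/\hat D .
$$

### 4.2 Asymptotics

The influence of a SNP on $\hat N-\beta\hat D$ is $d_j\psi_\beta(x_j,y_j)$, where
$$
\psi_\beta(x,y)=u'(x)\operatorname{Re}\Big\{\frac{e^{iTy}}{\Phi(x,T)}-1\Big\}
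-\beta\,u''(x)\int_0^T\operatorname{Im}\frac{e^{ity}}{\Phi(x,t)}\,dt .
$$
This function is bounded in $(x,y)$. Define $\hat\psi_\beta$ by substituting $\hat\Phi$, and let $\hat V(\beta)=\sum_jd_j^2\hat\psi_\beta(x_j,y_j)^2$.

**Theorem 4.1.** *In Model 3, suppose Assumptions 1, 2 and 4 and condition (4.1) hold. Then (4.3) holds, and:*

1. *$(\hat N-\beta_0\hat D)/\hat V(\beta_0)^{1/2}\overset{d}{\to}\mathrm N(0,1)$.*
2. *If $D\ne0$, then $\hat\beta-\beta_0=O_p(p^{-1/2})$ and $\hat D(\hat\beta-\beta_0)/\hat V(\hat\beta)^{1/2}\overset{d}{\to}\mathrm N(0,1)$.*
3. *If $\beta_0\int uK'''\ne0$, then $D\neq0$ for all sufficiently small $T$. Such a function $u$ exists if and only if $\beta_0\ne0$ and $G$ is not normal.*

Part 1 needs no identification condition. Inverting it requires solving one quadratic inequality in $\beta$. The resulting confidence set keeps its asymptotic level when $G$ is normal or $\beta_0=0$, although it may then be unbounded. Parts 2 and 3 show that the parametric rate is available for every nonzero effect that Theorem 2.1 identifies in Model 3.

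## 5. The cost of not knowing the rule

### 5.1 Strong instruments

Without selection, the variance of a standard MR estimator decreases in proportion to the strength of the instruments [20]. Equation (2.1) suggests that here $\beta_0$ can only be estimated as accurately as a variance.

**Theorem 5.1.** *Under the conditions of Theorem 3.1,*
$$
(\mathcal I^{-1})_{\beta\beta}\ \ge\ \max\bigg\{\frac{4\beta_0^2}{\mathrm{Var}\{(x-\gamma)^2\}},\ \frac{4v_0^4}{\beta_0^2\,(\sup B'')^2\,\mathbb Ey^4}\bigg\},
$$
*where $v_0=\sigma_Y^2+\tau_0^2$ and the moments refer to reported SNPs.*

Suppose, for example, that no selection took place but the analyst does not know this. The first term is then $2\beta_0^2$. The asymptotic relative standard error is at least $\sqrt{2/p}$, however strong the instruments are.

### 5.2 Small causal effects

For bounded effect sizes, the second term in Theorem 5.1 diverges as $\beta_0\to0$. This changes the uniform rate of convergence.

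For $L\ge2$, let $\mathcal P_L$ be the set of $(\beta,G,F)$ such that $|\beta|\le L$, $\mathbb E\alpha^2\le L$, and $G$ is supported in $[-L,L]$ with variance at least $1/L$. The causal effect is identified throughout $\mathcal P_L$.

**Theorem 5.2.** *Suppose Assumptions 1, 2 and 4 hold. There are constants $c,C>0$, depending only on $L,\sigma_Y,I$ and $C_0$, such that for all large $p$,*
$$
c\,p^{-1/4}\le\inf_{\bar\beta}\ \sup_{\mathcal P_L}\ \mathbb E\big(|\bar\beta-\beta|\ \big|\ x_1,\dots,x_p\big)\le C\,p^{-1/4}.
$$
*The lower bound already holds in Model 1. It also holds for the unconditional risk under Assumption 3, with the supremum taken over selection functions that are even and nondecreasing in $|x|$.*

The slower rate comes from not knowing the rule. To see this, suppose $s$ is known and bounded away from zero on $I$. Take nonzero smooth functions $u_1,u_2\ge0$ supported in two separated subintervals of $I$, and put
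$$
\bar y_a=\frac{\mathbb E_P(y\,u_a/s)}{\mathbb E_P(u_a/s)},\qquad
\bar\gamma_a=\frac{\mathbb E_P\{(xu_a-u_a')/s\}}{\mathbb E_P(u_a/s)}.
$$
Integration by parts shows that $\bar\gamma_a$ is an average of $K'$ over the support of $u_a$, and that $\bar y_a=\beta_0\bar\gamma_a+\mathbb E\alpha$. Hence $\beta_0=(\bar y_2-\bar y_1)/(\bar\gamma_2-\bar\gamma_1)$. The denominator is bounded away from zero on $\mathcal P_L$. The sample version of this ratio, truncated to $[-L,L]$, therefore converges uniformly at rate $p^{-1/2}$.

## 6. Discussion

Neither a third sample nor a record of the selection rule is needed to identify a causal effect from summary data, unless the effect sizes are exactly normal. Section 5 shows that both remain valuable for precision. The estimators here are meant for lists of uncertain origin, and as a check on corrections that assume a particular rule.

Three limitations should be kept in mind. First, we rely on the exposure standard error being correct. In general units the coefficient in (2.1) is $\beta_0\sigma_X^2$, so an error in $\sigma_X^2$ passes directly into the estimate. Second, the pleiotropic effects, including the outlying ones, must be independent of the effects on the exposure. Third, the candidate SNPs are independent, so the choice of a lead SNP among correlated neighbours is not covered.

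Our results are asymptotic, and we have not studied the estimators numerically. The efficiency bound in Model 3 remains open.

## Appendix A. Proofs

We write $\phi$ for the standard normal density. Before selection, $x$ has density $f_G=\phi M$. The following fact is used twice.

**Lemma A.1.** *Let $H$ be real analytic on $\mathbb R^2$. If $H(x,y)=a(x)+b(y)$ almost everywhere on a product of two sets of positive Lebesgue measure, then $\partial_x\partial_yH\equiv0$.*

*Proof.* The function $H(x,y)-H(x',y)-H(x,y')+H(x',y')$ is analytic on $\mathbb R^4$ and vanishes on a set of positive measure. It is therefore identically zero. Differentiate it in $x$ and $y$. ∎

### A.1 Proof of Theorem 2.1

Suppose $(\tilde\beta,\tilde G,\tilde F,\tilde s)$ also produces $P$. For each $t$, the functions $\Phi(\cdot,t)$ and $\tilde\Phi(\cdot,t)$ agree almost everywhere on $\{s>0\}$. They are real analytic, so they agree everywhere.

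For $(x,t)$ near the origin, take logarithms in (2.2) and differentiate in $x$. This removes $\chi$ and gives
$$
K'(x+i\beta_0t)-K'(x)=\tilde K'(x+i\tilde\beta t)-\tilde K'(x).
$$
Comparing the coefficients of $t$ and $t^2$, and continuing analytically in $x$, we obtain
$$
\beta_0K''=\tilde\beta\tilde K'',\qquad \beta_0^2K'''=\tilde\beta^2\tilde K'''. \tag{A.1}
$$
If $\beta_0=0$, the first equation forces $\tilde\beta=0$, because $\tilde K''>0$. In general, differentiating the first equation and substituting in the second gives $\beta_0(\beta_0-\tilde\beta)K'''=0$. Thus $\tilde\beta=\beta_0$ whenever $G$ is not normal.

In Model 1, equality of the conditional variances also gives $\beta_0^2K''=\tilde\beta^2\tilde K''$. Together with (A.1), this yields $\beta_0(\beta_0-\tilde\beta)K''=0$, which proves part 1.

For the converse in part 2, let $G=\mathrm N(\mu,g^2)$, $\beta_0\ne0$ and $r=g^2/(1+g^2)$. Given $x$, the variable $y-\alpha$ has the law
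$$
\mathrm N\big(\beta_0rx+\beta_0(1-r)\mu,\ \beta_0^2r+\sigma_Y^2\big)
$$
and is independent of $\alpha$. Choose any $\tilde r\in(r,1)$, and set
$$
\tilde\beta=\frac{\beta_0r}{\tilde r},\qquad
\tilde G=\mathrm N\Big(\frac{\beta_0(1-r)\mu}{\tilde\beta(1-\tilde r)},\ \frac{\tilde r}{1-\tilde r}\Big),\qquad
\tilde F=F*\mathrm N(0,\beta_0^2r-\tilde\beta^2\tilde r).
$$
The last variance is positive, and $\tilde F$ belongs to Model 2 if $F$ does. These parameters give the same law of $y$ given $x$.

The normal density $f_{\tilde G}$ has larger variance than $f_G$, so $f_G/f_{\tilde G}$ is bounded. For small $c>0$, the function $\tilde s=c\,s f_G/f_{\tilde G}$ is therefore a selection function, and it gives the same law of the reported $x$. This proves part 2.

For part 3, equality of the conditional means gives $K'=\tilde K'$. Hence $M$ and $\tilde M$ are proportional, and $G=\tilde G$ by uniqueness of the Laplace transform. The zeros of $M$ are isolated, so (2.2) gives $\chi=\tilde\chi$ and $F=\tilde F$. Finally, $sf_G$ and $\tilde sf_G$ are proportional almost everywhere. ∎

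### A.2 Proof of Theorem 2.2

Put $k=\beta_0/(\sigma_Y^2+\tau_0^2)$, and define $\tilde k$ in the same way for a second parameter with the same observed law. The observed density is (3.1) with $s(x)$ replaced by $s_1(x)s_2(y)$. Hence $B(x+ky)-\tilde B(x+\tilde ky)$ is a function of $x$ plus a function of $y$, almost everywhere on $\{s_1>0\}\times\{s_2>0\}$. By Lemma A.1,
$$
kB''(x+ky)=\tilde k\tilde B''(x+\tilde ky)\quad\text{on }\mathbb R^2 .
$$
If $k\ne\tilde k$, the two arguments vary independently, so both sides are constant. Since $B''$ is not constant, $k=0$. Then $\tilde k=0$ as well, because $\tilde B''>0$. This is a contradiction. ∎

### A.3 Proof of Theorem 2.3

Writing the least squares slope in terms of pairs gives
$$
\mathbb E(\hat\beta_{\mathrm E}\mid x_1,\dots,x_p)
=\beta_0\,\frac{\sum_{j<k}(x_j-x_k)\{K'(x_j)-K'(x_k)\}}{\sum_{j<k}(x_j-x_k)^2}.
$$
This is the stated formula. The measure $\nu$ mixes the uniform laws on the intervals between $x_j$ and $x_k$, with weights proportional to $(x_j-x_k)^2$.

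For part 1, the function $g\circ\log$ is regularly varying. Potter's bound [3, Theorem 1.5.6] gives $x_0$ such that
$$
g(x+u)/g(x)\le2e^{(c+1)|u|}\quad\text{whenever } x,\ x+u\ge x_0 .
$$
In particular, $g$ decays at most exponentially. For $m=0,1,2$, the contribution of $\{\gamma<x_0\}$ to $\int(\gamma-x)^m\phi(x-\gamma)\,dG(\gamma)$ is therefore $o(g(x))$. By dominated convergence, the remaining contribution divided by $g(x)$ tends to $\int u^m\phi(u)e^{-cu}du$. Thus the posterior mean and variance of $\gamma-x$ tend to $-c$ and $1$.

For part 2, if $K''=1$ on an interval, then $K''\equiv1$ by analyticity. This makes $\log f_G$ affine on $\mathbb R$, which is impossible for a probability density. ∎

### A.4 Proof of Theorem 3.1

In this proof $\beta$, $v$, $w$ and $B$ refer to $\theta_0$ unless stated otherwise, and $\mathbb E$ refers to reported SNPs.

Consider
$$
r_\theta=q_\theta\,\big(x^aw_\theta^l/\sqrt{a!\,l!}\big)_{a,l\ge0},\qquad
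\|r_\theta\|^2=q_\theta^2\,e^{x^2+w_\theta^2}.
$$
On a neighbourhood of $\Theta$ we have $|y|\le C(|x|+|w_\theta|)$. The quartic terms in $q_\theta$ therefore make $r_\theta$, and each of its $\theta$-derivatives, bounded in $\ell^2$ uniformly in $(x,y,\theta)$. The vector $\Psi(\theta)$ is a smooth function of $\mathbb Er_\theta$, whose $(0,0)$ coordinate is bounded away from zero. Differentiating this function at $\theta_0$, where all the covariances vanish, gives (3.2). In particular, $h$ is bounded and has mean zero.

*Step 1: the span of the estimating equations.* Define $A:\ell^2\to L^2(P)$ by $Ac=\langle c,h\rangle$. Then $A^*f=\mathbb E(fh)$, and $\Omega:=\mathbb E(h\otimes h)=A^*A$.

Let $Q$ be the probability measure proportional to $q_{\theta_0}dP$. By (3.1), it is a product measure in $(x,w)$. It is equivalent to $P$, and $L^2(P)\subset L^2(Q)$. Its marginals have exponential moments, so polynomials are dense in their $L^2$ spaces.

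By (3.2), $A^*f=0$ exactly when $f$ is orthogonal in $L^2(Q)$ to every product of a centred function of $x$ and a centred function of $w$. Under a product measure, this means that $f$ is additive. Thus
$$
\ker A^*=\mathcal A,\qquad \overline{\operatorname{ran}A}=\mathcal A^\perp . \tag{A.2}
$$

*Step 2: the scores.* Among reported SNPs, the law of $(\gamma,x)$ does not depend on $\theta$, and $y$ given $(\gamma,x)$ is $\mathrm N(\beta\gamma,v)$. This model is differentiable in quadratic mean, because $\mathbb E\gamma^2<\infty$. The property is preserved when $\gamma$ is not observed, and the scores become conditional expectations [17, Section 25.5]. Hence
$$
S_\beta=\frac{\mathbb E\{\gamma(y-\beta\gamma)\mid x,y\}}{v},\qquad
S_v=\frac{\mathbb E\{(y-\beta\gamma)^2-v\mid x,y\}}{2v^2}.
$$
The law of $\gamma$ given $(x,y)$ depends only on $w$, and $y=v(w-x)/\beta$. Writing $\doteq$ for equality up to an additive function, we get
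$$
S_\beta\doteq-\frac{xB'(w)}{\beta},\qquad
S_v\doteq\frac{xB'(w)}{v}-\frac{xw}{\beta^2}. \tag{A.3}
$$
A product $x\,f(w)$ is additive only if $f$ is almost everywhere constant. The function $B'$ is never constant, and it is not affine when $G$ is not normal. So no nontrivial combination of the components of $S$ lies in $\mathcal A$, and $\mathcal I$ is nonsingular.

The equation $\Psi(\theta)=0$ holds whenever the data are generated at $\theta$. Differentiating this identity, which is legitimate because $r_\theta$ is bounded and smooth, gives
$$
J:=\nabla\Psi(\theta_0)=-\mathbb E(hS^T)=-A^*S .
$$
By (A.2), $J$ has full column rank.

*Step 3: $\theta_0$ is the only zero of $\Psi$.* Suppose $\Psi(\theta')=0$ for $\theta'\in\Theta$. Put $k'=\beta'/v'$, $w'=x+k'y$ and $\rho=(\beta/v)/k'\ne0$.

Under the law proportional to $q_{\theta'}dP$, all mixed moments of $x$ and $w'$ factorize. This law has exponential moments, so $x$ and $w'$ are independent under it. By (3.1), the function
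$$
B\big((1-\rho)x+\rho w'\big)+\Big(\frac1{v'}-\frac1v\Big)\frac{(w'-x)^2}{2k'^2}
$$
is then a function of $x$ plus a function of $w'$, almost everywhere on $\{s>0\}\times\mathbb R$. Lemma A.1 gives
$$
\rho(1-\rho)B''\equiv\Big(\frac1{v'}-\frac1v\Big)\frac1{k'^2}.
$$
In Model 1, $v'=v$ and $B''>0$, so $\rho=1$. In Model 2, $B''$ is not constant, so $\rho=1$ and then $v'=v$. In both cases $\theta'=\theta_0$.

Together with compactness and the rank of $J$, this shows that $\|\Psi(\theta)\|\ge c|\theta-\theta_0|$ on $\Theta$ for some $c>0$.

*Step 4: the expansion.* The sample mean of each derivative of $r_\theta$ has mean squared error $O(1/p)$, uniformly in $\theta$. By Sobolev's inequality in $\theta$, both $\hat\Psi-\Psi$ and its gradient are $O_p(p^{-1/2})$ uniformly on $\Theta$. Step 3 gives $\tilde\theta-\theta_0=O_p(p^{-1/2})$. It follows that
$$
\hat J-J=O_p(p^{-1/2}),\qquad \hat\Omega-\Omega=O_p(p^{-1/2}),
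$$
the latter in Hilbert–Schmidt norm. Taylor's theorem also gives
$$
\hat\Psi(\tilde\theta)=\bar h+\hat J(\tilde\theta-\theta_0)+O_p(p^{-1}),
$$
where $\bar h=O_p(p^{-1/2})$ is the sample mean of $h$.

By the resolvent identity,
$$
(\hat\Omega+\lambda)^{-1}\hat J-(\Omega+\lambda)^{-1}J=O_p(\lambda^{-2}p^{-1/2})=o_p(1). \tag{A.4}
$$
Define
$$
S_\lambda=-J^T(\Omega+\lambda)^{-1}h=AA^*(AA^*+\lambda)^{-1}S .
$$
By the spectral theorem and (A.2), $S_\lambda\to\tilde S$ in $L^2(P)$ as $\lambda\to0$. Hence
$$
J^T(\Omega+\lambda)^{-1}J=\mathbb E(S_\lambda S^T)\to\mathcal I,
$$
and (A.4) gives $\hat{\mathcal I}\overset{p}{\to}\mathcal I$.

Substituting in the definition of $\hat\theta$, and using $\lambda^{-1}p^{-1}=o(p^{-1/2})$, we find
$$
\hat\theta-\theta_0=\hat{\mathcal I}^{-1}\frac1p\sum_jS_\lambda(x_j,y_j)+o_p(p^{-1/2}).
$$
The difference $S_\lambda-\tilde S$ has mean zero and variance tending to zero. This proves the expansion, and the central limit theorem gives the limit law.

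*Step 5: the nuisance tangent space.* Multiply $s$ by $1+ta(x)$ and $dG$ by $1+tb(\gamma)$, with $a$ and $b$ bounded, and renormalize. Up to centring, the score in $t$ is $a(x)+\mathbb E\{b(\gamma)\mid w\}$.

We claim that the functions $\mathbb E\{b(\gamma)\mid w\}$ are dense among the square-integrable functions of $w$. If $f(w)$ is orthogonal to all of them, then $\mathbb E\{f(w)\mid\gamma\}=0$ for $G$-almost every $\gamma$. The law of $w$ given $\gamma$ is proportional to $e^{w\gamma}\mu(dw)$, for a measure $\mu$ that does not depend on $\gamma$.

Since $G$ is not purely atomic, $\int f(w)e^{w\gamma}\mu(dw)$ converges absolutely and vanishes at uncountably many $\gamma$. It is analytic inside its interval of absolute convergence, so it vanishes on an interval. Uniqueness of the Laplace transform gives $f=0$, which proves the claim.

The closed span of these scores and the constants therefore contains $a(x)+b(w)$ for all bounded $a$ and $b$. Now take any $a(x)+b(w)\in\mathcal A$, and clip $a$ and $b$ to $[-n,n]$ to obtain $a_n$ and $b_n$. Clipping is odd and 1-Lipschitz, so $|a_n+b_n|\le|a+b|$. Hence $a_n+b_n\to a+b$ in $L^2(P)$.

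Conversely, $\Psi(\theta_0)$ stays zero along every path that changes only $s$ and $G$. Every nuisance score thus lies in $\ker A^*=\mathcal A$. So the nuisance tangent space is the centred part of $\mathcal A$, and $\tilde S$ is the efficient score. An asymptotically linear estimator with the efficient influence function is regular and efficient [17, Lemma 25.23].

*Unequal standard errors.* In the setting of Section 3.3, formula (3.1) holds given $\sigma$, with the same factor $s(x)e^{-x^2/2}$ for every $\sigma$. Steps 1 and 4 apply with $(w,\sigma)$ in place of $w$, and $S_{\tau^2}=S_v/\sigma_X^2$. The nonsingularity argument in Step 2, the argument in Step 3 and the density claim in Step 5 are each applied conditionally on $\sigma$. In Step 5, the perturbation $b(\gamma)$ becomes $b(\gamma,\sigma)$. ∎

### A.5 Proof of Theorem 4.1

*The identity.* By (4.1), neither $\chi(t)$ nor $M(x+i\beta_0t)$ vanishes on $I\times[0,T]$. Continuing the logarithms from $t=0$,
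$$
\log\Phi(x,t)=\log\chi(t)+K(x+i\beta_0t)-K(x).
$$
Since $K'(x)$ is real,
$$
\partial_t\operatorname{Re}K(x+i\beta_0t)=-\beta_0\operatorname{Im}K'(x+i\beta_0t)=-\beta_0\,\partial_x\operatorname{Im}\log\Phi(x,t).
$$
Integration over $t$ gives
$$
\operatorname{Re}\log\Phi(x,T)=\log|\chi(T)|-\beta_0\int_0^T\partial_x\operatorname{Im}\log\Phi(x,t)\,dt .
$$
Multiply by $u'(x)$, which integrates to zero, and integrate by parts. This proves (4.3).

Next, $\operatorname{Im}K(x+iz)=zK'(x)+O(|z|^3)$ uniformly on $I$, and $\int u''=0$. Therefore, for small $T$,
$$
D=\frac{\beta_0T^2}{2}\int uK'''+O(|\beta_0|^3T^4). \tag{A.5}
$$
The analytic function $K'''$ vanishes on $I$ if and only if $G$ is normal. This proves part 3.

*Linearization.* Let $\delta=\max_jd_j$. By (2.2), the first two $x$-derivatives of $\Phi$ are bounded on $I\times[0,T]$. Every point of $I_j$ is within $\delta$ of $x_j$. Uniformly for $x$ in the support of $u$ and $t\in[0,T]$, we therefore have
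$$
\mathbb E\check\Phi-\Phi=O(\eta^2+\delta),\qquad
\mathbb E|\check\Phi-\mathbb E\check\Phi|^2\le\frac{\delta}{2\eta}.
$$
Since $\operatorname{Re}\Phi\ge1/2$ and $\log\hat\Phi$ is bounded,
$$
\Big|\log\hat\Phi-\log\Phi-\frac{\check\Phi-\Phi}{\Phi}\Big|\le C|\check\Phi-\Phi|^2 .
$$
Let $c(x)$ be $u'(x)/\Phi(x,t)$ or $u''(x)/\Phi(x,t)$. These functions are Lipschitz, uniformly in $t$. Exchanging the order of integration gives
$$
\int c(x)(\check\Phi-\mathbb E\check\Phi)(x,t)\,dx
=\sum_jd_j\{c(x_j)+O(\eta)\}\{e^{ity_j}-\Phi(x_j,t)\}.
$$
The $O(\eta)$ terms are nonrandom. By Assumption 4, their total contribution has standard deviation $O(\eta p^{-1/2})$.

Collecting these bounds, for $\beta$ in any bounded set,
$$
\mathbb E\Big|(\hat N-N)-\beta(\hat D-D)-\sum_jd_j\psi_\beta(x_j,y_j)\Big|=O(p^{-2/3}\log p). \tag{A.6}
$$
The variables $\psi_\beta(x_j,y_j)$ are independent, centred and bounded. Taking $\beta=0$ and $\beta=1$ gives
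$$
\mathbb E|\hat N-N|+\mathbb E|\hat D-D|=O(p^{-1/2}). \tag{A.7}
$$

*The central limit theorem.* Let $V$ be the variance of $\sum_jd_j\psi_{\beta_0}(x_j,y_j)$. Assumption 4 gives $V\le C/p$.

For a lower bound, fix $x$ with $u'(x)\ne0$. As $|y|\to\infty$, the integral term of $\psi_{\beta_0}(x,y)$ tends to zero by the Riemann–Lebesgue lemma, while the first term oscillates. So this continuous function of $y$ is not identically zero. Since $y$ has a positive conditional density, $\mathbb E(\psi_{\beta_0}^2\mid x)>0$.

By continuity, this conditional variance is bounded below on a subinterval $I'$. The Cauchy–Schwarz inequality gives
$$
\sum_{x_j\in I'}d_j^2\ge\frac{(|I'|-2\delta)^2}{p},
$$
so $V\ge c/p$. As $\delta/\sqrt V\to0$, Lindeberg's theorem applies.

The sum $\sum_jd_j^2\psi_{\beta_0}(x_j,y_j)^2$ has mean $V$ and variance $O(\delta^2/p)=o(V^2)$. Also, $\mathbb E|\hat\psi_{\beta_0}-\psi_{\beta_0}|(x_j,y_j)\to0$ uniformly in $j$, by the bounds on $\check\Phi$. Thus $\hat V(\beta_0)/V\overset{p}{\to}1$. With (A.6) and (4.3), this proves part 1.

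Part 2 follows from $\hat D(\hat\beta-\beta_0)=\hat N-\beta_0\hat D$, from (A.7), and from the bound
$$
|\hat V(\beta)^{1/2}-\hat V(\beta_0)^{1/2}|\le C|\beta-\beta_0|\,p^{-1/2}. \qquad ∎
$$

### A.6 Proof of Theorem 5.1

We have $(\mathcal I^{-1})_{\beta\beta}\ge1/\mathcal I_{\beta\beta}$. Moreover, $\mathcal I_{\beta\beta}\le\mathrm{Var}(f)$ for every $f\in L^2(P)$ with $f\doteq S_\beta$. By (A.3), two functions with $f\doteq S_\beta$ are
$$
f_1=\frac{\mathbb E\{(x-\gamma)^2\mid x,y\}}{2\beta_0},\qquad
f_2=\frac{B(x)-B(w)-B'(w)(x-w)}{\beta_0}.
$$
The first satisfies $\mathrm{Var}(f_1)\le\mathrm{Var}\{(x-\gamma)^2\}/(4\beta_0^2)$. For the second, Taylor's theorem and $w-x=\beta_0y/v_0$ give
$$
|f_2|\le\frac{|\beta_0|\,(\sup B'')\,y^2}{2v_0^2}.
$$
These yield the two bounds. The second bound is trivial if $\sup B''$ or $\mathbb Ey^4$ is infinite. ∎

### A.7 Proof of Theorem 5.2

*Upper bound.* The distributions $G$ allowed in $\mathcal P_L$ form a weakly compact set, and none of them is normal. For each $u$, the map $G\mapsto\int uK'''$ is continuous on this set. A finite subcover therefore gives functions $u_1,\dots,u_m$ with
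$$
\max_a\Big|\int u_aK'''\Big|\ge c>0\quad\text{throughout }\mathcal P_L .
$$

On $\mathcal P_L$, the conditional second moment of $y$ is bounded, so one small $T$ satisfies (4.1) for all parameters. For real $|z|\le1/L$ we have $\operatorname{Re}\{M(x+iz)/M(x)\}\ge\cos1$. This makes the remainder in (A.5) uniform. After decreasing $T$ if necessary, the quantities $D_a$ defined by $u_a$ satisfy $\max_a|D_a|\ge c'|\beta|$. The bounds (A.7) are also uniform, since $|\gamma|\le L$ bounds the $x$-derivatives of $\Phi$.

Let $a^*$ maximize $|\hat D_a|$. Set $\bar\beta=\hat N_{a^*}/\hat D_{a^*}$ if $|\hat D_{a^*}|>p^{-1/4}$, and $\bar\beta=0$ otherwise. Treating the two cases separately,
$$
|\bar\beta-\beta|\le p^{1/4}\max_a|\hat N_a-\beta\hat D_a|+\frac1{c'}\Big(p^{-1/4}+\max_a|\hat D_a-D_a|\Big).
$$
By (4.3) and (A.7), the right side has expectation $O(p^{-1/4})$.

*Lower bound.* Take $\alpha=0$. Let $G_1$ be uniform on $\{-1,1\}$, and let $G_2$ put masses proportional to $e^2,2,e^2$ on $-2,0,2$. Then
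$$
M_1(x)\propto\cosh x,\qquad M_2(x)\propto\cosh^2x .
$$
For every $x$, the posterior under $G_2$ is therefore the law of a sum of two independent draws from the posterior under $G_1$.

Compare the parameters $(b,G_1)$ and $(b/2,G_2)$ for $0<b\le1$. Both lie in $\mathcal P_L$. Given $x$, the two laws of $\xi=\beta\gamma$ have the same mean and are supported in $[-b,b]$.

Relative to $\mathrm N(0,\sigma_Y^2)$, the two conditional densities of $y$ are
$$
\ell_i(y)=\mathbb E_i\Big\{\exp\Big(\frac{y\xi}{\sigma_Y^2}-\frac{\xi^2}{2\sigma_Y^2}\Big)\ \Big|\ x\Big\},\qquad i=1,2,
$$
where the expectation is over $\xi$. Expand to first order in $\xi$. The constant and linear terms agree, so
$$
|\ell_1-\ell_2|\le Cb^2e^{C|y|},\qquad \ell_2\ge C^{-1}e^{-C|y|}.
$$
The $\chi^2$ divergence between the two conditional laws is thus at most $C'b^4$, uniformly in $x$. For $b$ a small multiple of $p^{-1/4}$, the two laws of $(y_1,\dots,y_p)$ are within total variation distance $1/2$. The causal effects differ by $b/2$, and Le Cam's two-point inequality gives the lower bound.

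For the unconditional statement, fix any threshold $z_0$ and use the selection functions
$$
s_2(x)=\mathbf 1\{|x|>z_0\},\qquad
s_1(x)=s_2(x)\min\Big\{1,\frac{\cosh x}{\cosh(\log p)}\Big\}.
$$
Both are even and nondecreasing in $|x|$. The densities of the reported $x$ are proportional to $s_i\phi M_i$. They are proportional to each other on $\{|x|\le\log p\}$, and each gives probability $o(1/p)$ to the complement. The laws of $(x_1,\dots,x_p)$ therefore differ by $o(1)$ in total variation, and the same two-point argument applies. ∎
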